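# Round Complexity of Stochastic Zeroth-order Optimization of Smooth Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy evaluations of an objective can often be run in parallel, so the duration of an experiment is governed by the number of rounds rather than the number of evaluations. For strongly convex functions on $\mathbb R^d$ with smoothness $\beta\ge2$, the minimax risk after $T$ sequential evaluations is known to be of order $(d^2/T)^{(\beta-1)/\beta}$. We determine how many rounds are needed to attain it. We first find the minimax rate for every fixed dimension and number of rounds, with no logarithmic gap. In particular, two rounds are enough if and only if $d\le2\beta(\beta-2)$. We then determine the required number of rounds up to constants, uniformly in $d$ and $T$. For $\beta>2$ it has a transition at $T\asymp d^3$: with $T=d^\kappa$, it is $\Theta(\log d)$ for $2<\kappa\le3$ and $\Theta(\log\log d)$ for $\kappa>3$.

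## 1. Introduction

We study the computation of

$$x^*=\arg\min_{x\in\mathbb R^d}f(x)\tag{1}$$

when $f$ is smooth and strongly convex and is accessible only through noisy values. The problem goes back to [KW52]. The benefit of smoothness of order $\beta$ was identified in [Fab67, PT90], and the dependence on the dimension was studied in [Sha13, BP16, APT20]. It is now known that the minimax risk with $T\ge d^2$ queries is of order $(d^2/T)^{(\beta-1)/\beta}$. The upper bound is in [ACPT24], and matching lower bounds for $\beta>2$ are in [ZWZ+26, LDT+26].

The classical algorithms choose a new query after every one or two observations. Belitser, Ghosal and van Zanten [BGvZ12] showed that far less interaction can suffice. In fixed dimension, two rounds attain the sequential rate when $\beta>1+\sqrt{1+d/2}$, and finitely many rounds do so for every $\beta>2$. These are sufficient conditions, and they are asymptotic in $T$. They leave open the least number of rounds, the best rate with fewer rounds, and the case of a budget that is only polynomial in $d$.

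### 1.1. Our Contributions

We answer these three questions.

- For all fixed $d$, $R$ and $\beta\ge2$, we determine the minimax risk of $R$-round algorithms up to a constant factor (Theorem 2.1). The two-round threshold of [BGvZ12] turns out to be sharp, and it is attained at the boundary. Their multi-round scheme can be improved.
- We determine the number of rounds needed for the sequential rate, up to constants independent of $d$ and $T$ (Theorem 3.1). With $s=T/d^2$, it is
$$d\log\Big(1+\frac{\log s}{d}\Big)\quad(\beta=2),\qquad\frac{\log s}{\log(2+s/d)}+\log\big(1+\min\{d,\log s\}\big)\quad(\beta>2).$$
- The main new ingredient is a lower bound valid at every order of smoothness (Proposition 3.1). It shows that with $O(d^3)$ queries, the risk cannot decay faster than geometrically over the first $d$ rounds.

### 1.2. Motivating Application

Suppose that $d$ continuous settings of a deployed system are tuned by randomized experiments. Each user receives one configuration and produces one noisy outcome. Many users can be enrolled at once, but the outcome takes a week to measure. The traffic then determines $T$, and the number of rounds is the length of the study in weeks. Our results give the shortest study that is as accurate, up to a constant factor, as a fully sequential one.

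### 1.3. Related Works on Optimization with Limited Adaptivity

The one-round exponent is that of passive design [Tsy90, AGT24]. Apart from [BGvZ12], the closest work is by Duchi, Ruan and Yun [DRY18]. For $\beta=2$ and fixed $d$, they obtained the exponent in Theorem 2.1 up to factors $T^{o(1)}$. They also showed that $O(d\log\log T)$ rounds nearly recover the sequential rate. Our Proposition 2.1 uses their idea of nested local perturbations. For $\beta=2$, our contribution is to remove the subpolynomial factors and to obtain bounds uniform in $d$.

Loginov et al. [LDT+26] consider rounds alongside query complexity and noise tolerance for highly smooth functions. To our knowledge, neither the exact multi-round exponents for $\beta>2$ nor the joint dependence on $(d,T)$ in Theorem 3.1 was previously known.

Limited adaptivity has also been studied for bandits [PRCS16, GHRZ19] and for parallel optimization with exact oracles [Nem94, DG20]. Doubly logarithmic lower bounds for exact second-order oracles appear in [ASS19]. Conditioning a random matrix on earlier queries is a familiar tool for matrix-vector lower bounds [SEAR18, BHSW20], and [KW23] bounds the rounds needed for low-rank recovery from linear measurements. Our setting differs in that the queries outnumber the entries of the Hessian, so the obstruction has to come from the noise.

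Our upper bounds use the standard view of a randomized difference as an unbiased gradient of a smoothed function [NY83, FKM05], together with the higher-order cancellation of [Fab67].

Section 2 treats a fixed number of rounds, and Section 3 treats all dimensions and budgets. Complete proofs are in the appendices.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of matrices and multilinear forms. For a random vector, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The closed ball with center $x$ and radius $\rho$ is $\mathbb B(x,\rho)$. We let $\mathbb B=\mathbb B(0,1)$, and $\Pi$ is the projection onto $\mathbb B$. Unless stated otherwise, the positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the parameters $(\beta,\mu,L,L_\beta,\sigma)$ below.

## 2. Minimax Rates for a Fixed Number of Rounds

### 2.1. Preliminaries

We begin with the oracle and the function class.

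**Assumption 2.1.** A query at $x\in\mathbb R^d$ returns $f(x)+\xi$, where $\xi\sim N(0,\sigma^2)$ is drawn afresh and $\sigma>0$.

**Assumption 2.2.** Fix $\beta\ge2$, $0<\mu<L$ and $L_\beta>0$, and let $\ell=\lceil\beta\rceil-1$. The function $f$ is $\mu$-strongly convex, its gradient is $L$-Lipschitz, and $x^*\in\mathbb B$. If $\beta>2$, then also $f\in C^\ell$ and
$$\|D^\ell f(x)-D^\ell f(y)\|\le L_\beta\|x-y\|^{\beta-\ell}\qquad\text{for all }x,y.$$

This is the notion of smoothness used in [ACPT24, ZWZ+26]. We denote the class by $\mathcal F_d$.

In each round, an algorithm submits a finite list of points and then receives all the answers. The list, including its length, may depend on earlier rounds and on a random seed. Whatever the answers, the total length is at most $T$. After $R$ rounds the algorithm outputs $\hat x$. Define
$$\mathcal E_R(T,d)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F_d}\mathbb E\|\hat x-x^*\|^2.$$
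Replacing the loss by $f(\hat x)-f(x^*)$ changes only constants.

### 2.2. A Lower Bound by Nested Perturbations

If the minimizer has been located only within radius $\rho$, then a perturbation of radius $h$ around it receives at most a fraction $(h/\rho)^d$ of the next round's queries on average. Such a perturbation can move the minimizer by order $h^{\beta-1}$. Iterating this observation gives the following bound, whose constants do not depend on $d$ or $R$.

**Proposition 2.1.** *There is a constant $a\in(0,1/4]$ such that the following holds for all $d,T,R\ge1$. Let*
$$\rho_0=a,\qquad h_k=(\rho_{k-1}^d/T)^{1/(2\beta+d)},\qquad\rho_k=ah_k^{\beta-1}.\tag{2}$$
*If $\rho_k\ge T^{-1/(2\beta)}$ for $0\le k<R$, then $\mathcal E_R(T,d)\ge\rho_R^2/16$. In all cases, $\mathcal E_R(T,d)\ge a^2T^{-(\beta-1)/\beta}/16$.*

### 2.3. The Exact Exponents

Set $e_0=0$ and
$$e_k=(\beta-1)\min\Big\{\frac{1+de_{k-1}}{2\beta+d},\ \frac1{2\beta}\Big\}.$$
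The next lemma shows that one round achieves one step of this recursion. It propagates moments rather than confidence regions, which avoids logarithmic losses.

**Lemma 2.1.** *Fix $d$ and $e\in[0,1/(2\beta)]$, with $e<1/4$ if $\beta=2$. Suppose that an estimator $x_0\in\mathbb B$ satisfies $\|x_0-x^*\|_p=O(T^{-e})$ for every $p$, uniformly over $\mathcal F_d$. Then one further round of $O(T)$ queries produces $x'\in\mathbb B$ with*
$$\|x'-x^*\|_p=O\big(T^{-(\beta-1)(1+de)/(2\beta+d)}\big)$$
*for every $p$, uniformly over $\mathcal F_d$. Here constants may depend on $d$ and $e$, and the moment bounds also on $p$.*

**Theorem 2.1.** *For all fixed $d,R\ge1$ and $\beta\ge2$,*
$$\mathcal E_R(T,d)\asymp T^{-2e_R},$$
*with constants that may depend on $d$ and $R$.*

Let $\gamma=(\beta-1)d/(2\beta+d)$. The exponent $e_R$ equals its sequential value $(\beta-1)/(2\beta)$ exactly when $e_{R-1}\ge1/(2\beta)$. Up to and including the first index at which $e_k\ge1/(2\beta)$, we have $e_k=\frac{\beta-1}{2\beta+d}\sum_{j<k}\gamma^j$. This gives the following.

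**Corollary 2.1.** *In fixed dimension, $R$ rounds attain the rate $T^{-(\beta-1)/\beta}$ if and only if*
$$\sum_{j=0}^{R-2}\gamma^j\ge\frac{2\beta+d}{2\beta(\beta-1)}.$$
*In particular, two rounds attain it if and only if $\beta\ge1+\sqrt{1+d/2}$. For $\beta>2$, the least such $R$ is $\log d/\log(\beta-1)+O(1)$ as $d\to\infty$. For $\beta=2$, no fixed $R$ suffices.*

**Remark 2.1.** Each additional stage in [BGvZ12] multiplies the exponent by $\beta-1$, which is slower than the recursion above. For $\beta=3$, three of their stages reach the sequential rate when $d\le17$. By Corollary 2.1, the exact range for three rounds is $d\le25$.

## 3. Round Complexity in Every Dimension

The algorithm behind Theorem 2.1 uses grids, so it requires a budget exponential in $d$. For polynomial budgets, the natural substitute is Newton's method. It needs an estimate of the Hessian in operator norm, which our estimator provides at a cost of order $d^3$ queries. The following proposition shows that no other method achieves superlinear convergence with a budget of that order or less.

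**Proposition 3.1.** *There are constants $c,d_0>0$ such that, for all $d\ge d_0$, $T\ge1$ and $1\le R\le d$,*
$$\mathcal E_R(T,d)\ge c^{R+1}\big(1+T/d^3\big)^{-R}.$$

Propositions 2.1 and 3.1 turn out to describe the only two obstructions. Let $s=T/d^2$, and for a constant $C_\star\ge1$ define
$$R^\star(T,d)=\min\big\{R\ge1:\ \mathcal E_R(T,d)\le C_\star s^{-(\beta-1)/\beta}\big\}.$$

**Theorem 3.1.** *For every sufficiently large constant $C_\star$ there is $s_0$ such that, for all $d\ge1$ and $T\ge s_0d^2$,*
$$R^\star(T,d)\asymp\begin{cases}d\log\Big(1+\dfrac{\log s}{d}\Big),&\beta=2,\\[3mm]\dfrac{\log s}{\log(2+s/d)}+\log\big(1+\min\{d,\log s\}\big),&\beta>2.\end{cases}$$
*The constants may depend on $C_\star$, but not on $d$ or $T$.*

**Corollary 3.1.** *Let $\beta>2$, fix $\kappa>2$, and let $d\to\infty$. If $T\asymp d^\kappa$, then $R^\star\asymp\log d$ for $\kappa\le3$ and $R^\star\asymp\log\log d$ for $\kappa>3$. If $T\ge e^d$, then $R^\star\asymp\log d$.*

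**Remark 3.1.** The number of rounds is not monotone in $T$. A larger budget makes each round more informative, but it also tightens the target accuracy. The first effect dominates just above $d^3$, where the Hessian becomes estimable.

We outline the argument here and give the details in Appendix B.

**Proof Sketch of Theorem 3.1.** Solving recursion (2) gives the lower bound for $\beta=2$ and the second term for $\beta>2$.

The first term comes from Proposition 3.1. There, $f$ is locally a quadratic with a random full-rank Hessian. We track the distance from $x^*$ to *any* subspace of dimension $d/8$ that the algorithm can name. The leading eigenspace of the design of rounds $1,\dots,k$ is such a subspace, and it is named before round $k$ is answered. By induction, $x^*$ is far from it. The residual of the best point in this eigenspace lies in a direction that the design has barely explored. The corresponding column of the Hessian is therefore still uncertain, and this keeps $x^*$ away from the next subspace.

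For the upper bound with $\beta=2$, we use shrinking grids while they are affordable and then switch to gradient descent. For $\beta>2$ and $T=O(d^3)$, gradient descent alone is optimal. For larger $T$, we take Newton steps until the noise in the Hessian dominates. We then freeze the Hessian estimate and spend increasing budgets on gradients. ∎

## 4. Conclusion

We determined the minimax rate of noisy zeroth-order optimization for every fixed number of rounds, and the order of the number of rounds needed for the sequential rate in every dimension. Our results assume Gaussian noise and treat the class parameters as known constants. The sharp joint dependence on the condition number $L/\mu$ is not addressed here.

## Appendix A. Proofs for Section 2

Throughout the appendices, $\lambda=(\mu+L)/2$. We also fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$.

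**Proof of Proposition 2.1.** *The instances.* The hypothesis is equivalent to $h_k\le\rho_{k-1}$ for $1\le k\le R$. Draw $\theta_0,\dots,\theta_R$ independently, with $\theta_k$ uniform on $\mathbb B(0,\rho_k)$. Put $z_k=\sum_{j<k}\theta_j$, and define
$$f_0(x)=\frac\lambda2\|x-z_1\|^2,\qquad f_k(x)=f_{k-1}(x)-\lambda\langle\theta_k,x-z_k\rangle\,\chi\big(\|x-z_k\|^2/h_k^2\big).$$
Since $h_{k+1}\le\rho_k\le h_k/4$, we have $\mathbb B(z_{k+1},h_{k+1})\subset\mathbb B(z_k,h_k/2)$. The derivatives of order at least two of the $k$th perturbation vanish outside the shell $h_k/2<\|x-z_k\|<h_k$, and these shells are disjoint.

By Lemma C.1, the sum of the perturbations therefore has Hessian of norm at most $Ca$. For $\beta>2$ its Hölder constant is also at most $Ca$, because at most two perturbations contribute at any pair of points. On $\mathbb B(z_R,h_R/2)$ we have $\nabla f_R(x)=\lambda(x-z_{R+1})$, and $\|z_{R+1}\|\le\rho_0+h_1\le2a$. Thus, for small $a$, the function $f_R$ belongs to $\mathcal F_d$ and has minimizer $z_{R+1}$. Moreover,
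$$|f_R(x)-f_{k-1}(x)|\le2\lambda ah_k^\beta\,\mathbf 1\{\|x-z_k\|\le h_k\}.\tag{3}$$

*A delayed oracle.* Fix an algorithm. Let $P$ be the joint law of the $\theta_k$, the seed and the transcript when all rounds are answered using $f_R$. Let $Q$ be their law when round $k$ is answered using $f_{k-1}$.

Under $Q$, the queries of round $k$, their number $T_k$, and $z_{k-1}$ are jointly independent of $\theta_{k-1}$. Conditionally on them, each query belongs to $\mathbb B(z_k,h_k)$ with probability at most $(h_k/\rho_{k-1})^d$. The chain rule for relative entropy, (3) and (2) give
$$\mathrm{KL}(Q\|P)\le\frac{2\lambda^2a^2}{\sigma^2}\sum_{k=1}^R\mathbb E_Q[T_k]\,\frac{h_k^{2\beta+d}}{\rho_{k-1}^d}\le\frac{2\lambda^2a^2}{\sigma^2}\le\frac18$$
for small $a$. By Pinsker's inequality, the total variation distance is at most $1/4$.

Under $Q$, the pair $(\hat x,z_R)$ is independent of $\theta_R$. Hence $Q(\|\hat x-z_{R+1}\|\le\rho_R/2)\le2^{-d}\le1/2$. Under $P$, the error therefore exceeds $\rho_R/2$ with probability at least $1/4$. This proves the first claim.

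For the second claim, take $\theta_0=0$ and a single perturbation with $h_1=T^{-1/(2\beta)}$ and $\rho_1=ah_1^{\beta-1}$. Let $Q$ answer every round using $f_0$. The same divergence bound holds because $Th_1^{2\beta}=1$, and we conclude as before. ∎

**Proof of Lemma 2.1.** Let
$$\rho=T^{-e},\qquad h=(\rho^d/T)^{1/(2\beta+d)},\qquad\rho'=h^{\beta-1}.$$
Then $\rho'\le h\le\rho$, and $\rho/\rho'=T^{c_0}$ for some $c_0>0$. Choose a constant $\eta>0$ with $2\eta(d+1)\le c_0$ and $T^{\eta d}\le h^{-2\beta}$.

*The design.* Let $\Theta=\mathbb B\cap\mathbb B(x_0,\rho T^\eta)$. Consider the closed cubes $I$ of a grid of side $h$ that meet $\Theta$, and set
$$w_I=\big(1+\operatorname{dist}(x_0,I)/\rho\big)^{(d+1)/2}.$$
In each cube, query every node of a regular tensor grid of $(\ell+1)^d$ nodes $\lceil h^{-2\beta}w_I^{-2}\rceil$ times. We have $\sum_Iw_I^{-2}\le C(\rho/h)^d$, and there are at most $C(\rho/h)^dT^{\eta d}$ cubes. The cost is therefore at most $Ch^{-2\beta}(\rho/h)^d=CT$.

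*The estimator.* Let $P_I$ be the polynomial of degree at most $\ell$ in each variable that interpolates the averaged answers in $I$. Choose $(I',x')$ to minimize $\|\nabla P_I(x)\|$ over all cubes $I$ and points $x\in I\cap\Theta$.

*The error.* Condition on $x_0$, and write $\sup_I\|\nabla P_I-\nabla f\|=\rho'\zeta_I$, where the supremum is over the points of $I$. Interpolation reproduces the Taylor polynomial of order $\ell$. The Taylor remainder is $O(h^\beta)$ on $I$, and its gradient is $O(h^{\beta-1})$. Each average has standard deviation at most $\sigma h^\beta w_I$, and the Lagrange basis has gradients $O(1/h)$. Consequently $\|\zeta_I\|_p\le C_pw_I$.

Suppose that $x^*\in\Theta$, and let $I^*$ be a cube containing it. By strong convexity and the choice of $x'$,
$$\mu\|x'-x^*\|\le\|\nabla f(x')\|\le\rho'(\zeta_{I'}+\zeta_{I^*}).$$
Put $u_I=\operatorname{dist}(x^*,I)/\rho'$ and $Z=\max_I\zeta_I(1+u_I)^{-1/2}$. With $D=\|x'-x^*\|/\rho'$, the last display gives $\mu D\le2Z\sqrt{1+D}$. Hence $D\le C(1+Z^2)$.

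Let $w_*=(1+\|x_0-x^*\|/\rho)^{(d+1)/2}$. If $\operatorname{dist}(x^*,I)\le\rho$, then $w_I\le Cw_*$. Otherwise $u_I>T^{c_0}$, and $w_I\le CT^{\eta(d+1)/2}\le Cu_I^{1/4}$. Since $\rho'\le h$, it follows that for $p>4d$,
$$\mathbb E[Z^p\mid x_0]\le C_pw_*^p\sum_I(1+u_I)^{-p/4}\le C_pw_*^p.$$
All moments of $w_*$ are bounded by hypothesis. Finally, $\mathbb P(x^*\notin\Theta)=O(T^{-\eta p})$ for every $p$, and the error is always at most $2$. The lemma follows. ∎

**Proof of Theorem 2.1.** For the upper bound, start from $x_0=0$. In round $k$, apply Lemma 2.1 with $e=\min\{e_{k-1},1/(2\beta)\}$. For $\beta=2$ this is allowed because $e_k=(1-\gamma^k)/4<1/4$. Dividing $T$ by a constant meets the budget.

For the lower bound, note that $e_k$ is nondecreasing. If $e_{R-1}<1/(2\beta)$, then $\rho_k\asymp T^{-e_k}$ for $k\le R$, and the first claim of Proposition 2.1 applies for large $T$. Otherwise $e_R=(\beta-1)/(2\beta)$, and the second claim applies. Bounded values of $T$ affect only the constants. ∎

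## Appendix B. Proofs for Section 3

### B.1. Proof of Proposition 3.1

Let $a>0$ be a small constant. Draw $b$ uniformly from the sphere of radius $a$. Independently, draw a symmetric matrix $A$ with density proportional to $\exp(-d\|A\|_F^2/(4a^2))$. Set
$$f(x)=\frac\lambda2\|x\|^2+\chi(\|x\|^2)\Big(\frac12x^\top Ax-\langle b,x\rangle\Big),\qquad H=\lambda I+A,\qquad x^*=H^{-1}b.$$
The event $G=\{\|A\|\le3a\}$ has probability at least $1-2e^{-d/4}$ by Lemma C.2(d). For small $a$, the following hold on $G$:

- $f\in\mathcal F_d$, by Lemma C.1;
- the spectrum of $H$ lies in $[\lambda/2,2\lambda]$;
- $a/(2\lambda)\le\|x^*\|<1/2$, and $x^*$ minimizes $f$.

We run the algorithm on $f$ whether or not $G$ occurs.

Let $\mathcal H_k$ be generated by the seed and the first $k$ rounds, and let $m=\lfloor d/8\rfloor$. For a small constant $c_1$, put
$$\delta_k=\frac a{4\lambda}\Big(\frac{c_1}{\sqrt{1+T/d^3}}\Big)^k.$$

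**Claim.** *For every $\mathcal H_k$-measurable subspace $W$ of dimension at most $m$,*
$$\mathbb P\big(G,\ \operatorname{dist}(x^*,W)<\delta_k\big)\le2e^{-cd}+k2^{-d/4}.$$

For $k=0$, the direction of $x^*$ is uniform and independent of $W$, so Lemma C.2(c) applies. Now let $k\ge1$, assume the claim for $k-1$, and fix $W$.

*Step 1: a poorly explored direction.* Let $M=\sum_tx_tx_t^\top$, where the sum runs over the queries of rounds $1,\dots,k$ that lie in $\mathbb B$. The other queries carry no information about $(A,b)$. Let $V$ be the span of $m$ leading eigenvectors of $M$. Then $V$ is $\mathcal H_{k-1}$-measurable. Since $\operatorname{tr}M\le T$,
$$w^\top Mw\le8T/d\qquad\text{for all unit }w\in V^\perp.\tag{4}$$

Let $x_V\in V$ be the point whose residual $y=b-Hx_V$ is orthogonal to $V$, and put $w=y/\|y\|$. If $x_V$ is not uniquely defined, which cannot happen on $G$, take $x_V=0$. In that case, or if $y=0$, let $w$ be any unit vector in $V^\perp$, chosen measurably. Given $V$, both $x_V$ and $w$ depend only on $b$ and the restriction $A|_V$.

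Write $z=x^*-x_V=H^{-1}y$ and $t=\langle w,z\rangle$. On $G$,
$$t=\|y\|\,w^\top H^{-1}w\ge\frac{\|y\|}{2\lambda}\ge\frac{\|z\|}4\ge\frac14\operatorname{dist}(x^*,V).\tag{5}$$

*Step 2: isolating one column.* Let $E=(V+\operatorname{span}w)^\perp$, with orthogonal projection $P_E$. Define
$$g=P_EAw,\qquad H^\circ=H-gw^\top-wg^\top,\qquad W'=\operatorname{span}w+H^\circ(W+\operatorname{span}x_V).$$
Then $\dim W'\le m+2$, and $\|H^\circ\|\le3\lambda$ on $G$.

On $G$, the equation $Hz=\|y\|w$ shows that $tg+H^\circ z\in\operatorname{span}w$. Let $\eta$ be the component of $x^*$ orthogonal to $W$. Since $z-\eta\in W+\operatorname{span}x_V$, we obtain $tg+H^\circ\eta\in W'$. Thus $t\operatorname{dist}(g,W')\le3\lambda\|\eta\|$. Together with (5), this gives
$$\operatorname{dist}(x^*,W)\ge\frac1{12\lambda}\operatorname{dist}(x^*,V)\operatorname{dist}(g,W')\qquad\text{on }G.\tag{6}$$

*Step 3: the column is still random.* Given $\mathcal H_k$ and $b$, the density of $A$ is proportional to
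$$\exp\Big(-\frac{d\|A\|_F^2}{4a^2}-\sum_i\frac{(Y_i-f(x_i))^2}{2\sigma^2}\Big),$$
where $(x_i,Y_i)$ are the queries and answers of the first $k$ rounds. The choice of the queries contributes no factor, since they are functions of the seed and the earlier answers. This density is Gaussian, because $f(x_i)$ is affine in $A$.

Condition next on $A|_V$, which fixes $x_V$, $w$ and $E$. The matrix $gw^\top+wg^\top$ is then the orthogonal projection of $A$ onto a fixed subspace of symmetric matrices that vanish on $V$. Its squared Frobenius norm is $2\|g\|^2$.

Condition finally on the complementary component of $A$, which fixes $H^\circ$ and $W'$. The value $f(x_i)$ depends on $g$ only through $\chi(\|x_i\|^2)\langle w,x_i\rangle\langle g,x_i\rangle$. So $g$ is conditionally Gaussian on $E$, with precision
$$\Gamma=\frac d{a^2}I_E+\frac1{\sigma^2}\sum_i\chi(\|x_i\|^2)^2\langle w,x_i\rangle^2\,P_Ex_ix_i^\top P_E.$$
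By (4),
$$\operatorname{tr}\Gamma\le\frac{d^2}{a^2}+\frac{8T}{\sigma^2d}\le Cd^2(1+T/d^3).$$

Put $v=d/(4\operatorname{tr}\Gamma)$. At most $d/4$ eigenvalues of $\Gamma$ exceed $1/v$. Intersect the span of the remaining eigenvectors with $W'^\perp$. The resulting subspace $E'$ has dimension at least
$$(d-m-1)-d/4-(m+2)\ge d/4$$
for $d\ge12$. The covariance of $P_{E'}g$ is at least $vI_{E'}$. By Lemma C.2(c), with probability at least $1-2^{-d/4}$,
$$\operatorname{dist}(g,W')\ge\|P_{E'}g\|\ge\frac{\sqrt{vd}}8\ge\frac{12\lambda c_1}{\sqrt{1+T/d^3}},$$
provided $c_1$ is small. Combining this with (6), and with the induction hypothesis applied to $V$, proves the claim.

*Conclusion.* Apply the claim with $k=R$ and $W=\operatorname{span}\hat x$. For $R\le d$ and $d\ge d_0$, with probability at least $1/2$ the event $G$ occurs and $\|\hat x-x^*\|\ge\delta_R$. Hence $\mathcal E_R(T,d)\ge\delta_R^2/2$. ∎

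### B.2. Proof of the Lower Bounds in Theorem 3.1

Let $y_k=\log(1/\rho_k)$, with $\rho_k$ as in (2). Since $\log T\le\log s+d$,
$$y_k\le\gamma y_{k-1}+\frac{\beta-1}{2\beta+d}\log s+C_1,\qquad y_0\le C_1,\tag{7}$$
where $C_1=\log(1/a)+\beta-1$.

*The case $\beta=2$.* Here $\gamma=d/(d+4)$. Put $B=C_1(d+4)/4$ and $Y=\frac14\log s+B$. Then (7) gives $y_k\le Y-\gamma^k(Y-y_0)$.

Let $B'=\frac12\log(16C_\star)$, and suppose that $\gamma^R(Y-y_0)>B+B'$. Then $y_k<\frac14\log s-B'$ for all $k\le R$. Proposition 2.1 applies and yields $\mathcal E_R>C_\star s^{-1/2}$. Consequently, for $s\ge s_0$,
$$R^\star\log(1+4/d)\ge\log\frac{Y-y_0}{B+B'}\ge\log\Big(1+\frac{c\log s}d\Big).$$
This is the required bound, since $\log(1+4/d)\le4/d$ and $\log(1+cx)\ge c\log(1+x)$ for $c\le1$.

*The case $\beta>2$.* We bound $R^\star$ by each of the two terms separately.

Since $\gamma\le\beta-1$, (7) gives $y_k\le C(\beta-1)^k(1+d^{-1}\log s)$. Suppose that $(\beta-1)^R\le c\min\{d,\log s\}$ for a small $c$. Then $y_k\le(\log s)/(4\beta)$ for all $k\le R$, and Proposition 2.1 yields
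$$\mathcal E_R\ge s^{-1/(2\beta)}/16>C_\star s^{-(\beta-1)/\beta}.$$
As $R^\star\ge1$, we conclude that $R^\star\ge c\log(1+\min\{d,\log s\})$.

The term $\log s/\log(2+s/d)$ is bounded if $d<d_0$ or $s\ge d^2$, so assume that neither holds. If $R^\star>d$, then $R^\star\ge\log s$. If $R^\star\le d$, Proposition 3.1 gives
$$C(R^\star+1)\log(2+s/d)\ge\tfrac12\log s-\log C_\star.$$
In both cases $R^\star\ge c\log s/\log(2+s/d)$. ∎

### B.3. Proof of the Upper Bounds in Theorem 3.1

We construct algorithms that use $O(T)$ queries. Running them with $T$ divided by a constant changes the risk and the bounds on the rounds only by constant factors. Throughout, $s$ exceeds a large constant and
$$h=s^{-1/(2\beta)},\qquad r=h^{\beta-1}\le s^{-1/4}.$$
The goal is $\|\hat x-x^*\|_2=O(r)$.

Below, $u,v$ are independent and uniform on the unit sphere, and $U,U'$ are independent and uniform on $\mathbb B$. For $\varphi\in C^1$, the divergence theorem gives
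$$d\,\mathbb E[\varphi(u)u]=\mathbb E\nabla\varphi(U).\tag{8}$$
We use three procedures, each of which takes one round.

**Lemma B.1 (gradient probe).** *Let $x\in\mathbb B$ and $1\le\omega\le\log^2s$. With $O(T/\omega^2)$ queries one can compute $\hat g$ such that $\|\hat g-\nabla f(x)\|_p\le C_p\omega r$ for every $p\ge2$. In particular, $\|\hat g-\nabla f(x)\|\le s^{-1/8}$ with probability at least $1-s^{-2}$.*

*Proof.* Solve the Vandermonde system $\sum_{j=1}^\ell\pi_jj^i=\mathbf 1\{i=0\}$, $0\le i<\ell$, and set
$$D(u)=\sum_{j=1}^\ell\pi_j\frac{f(x+jhu)-f(x-jhu)}{2jh}.$$
Let $\hat g$ be the average of $n=\lceil T/\omega^2\rceil$ independent copies of $d\hat D(u)u$, where $\hat D$ uses the noisy values.

By (8), $\hat g$ is unbiased for the gradient of the smoothed function $\sum_j\pi_j\mathbb Ef(x+jhU)$. Expanding $\nabla f$ to order $\ell-1$ shows that this gradient is within $Ch^{\beta-1}$ of $\nabla f(x)$.

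We have $|D(u)|\le C$, and $\hat D-D$ is Gaussian with standard deviation at most $C/h$. Lemma C.2(a) therefore gives $\|\hat g-\mathbb E\hat g\|_p\le C_pd/(h\sqrt n)\le C_p\omega r$. The last claim is Markov's inequality with $p=24$. ∎

A *gradient step* is the update $x\mapsto\Pi(x-\hat g/L)$. The map $x\mapsto x-\nabla f(x)/L$ contracts by the factor $q=1-\mu/L$. Take $K\le\log^2s$ steps from $x_0$, with $\omega=K-k+1$ at step $k$. This costs $O(T)$ queries and gives
$$\|x_K-x^*\|_2\le q^K\|x_0-x^*\|_2+Cr\sum_{j\ge0}q^j(j+1)\le q^K\|x_0-x^*\|_2+Cr.\tag{9}$$

**Lemma B.2 (grid probe).** *Let $x\in\mathbb B$, $0<\delta\le\rho\le1$ and $N=(3\rho/\delta)^d\le s$. With at most $2N\delta^{-4}\log s$ queries one can compute $x^+\in\mathbb B$ with the following property. If $\|x-x^*\|\le\rho$, then $\|x^+-x^*\|\le C_2\delta$ with probability at least $1-s^{-2}$.*

*Proof.* Take a $\delta$-net of $\mathbb B\cap\mathbb B(x,\rho)$ with at most $N$ points. Query each point $\lceil\delta^{-4}\log s\rceil$ times, and return the one with the smallest average. With probability at least $1-s^{-2}$, all averages are accurate to within $C\delta^2$. Some point of the net has excess value at most $L\delta^2/2$. Strong convexity completes the proof. ∎

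For $\beta>2$, put
$$\alpha=\min\{\beta-2,1\},\qquad\tau=d+2\log s,\qquad S=s/\tau,\qquad\nu=S^{-1/12}.$$

**Lemma B.3 (Hessian probe).** *Let $\beta>2$ and $S\ge1$. At any $x$, with $O(T/\sqrt S)$ queries one can compute a symmetric $\hat H$ such that $\|\hat H-\nabla^2f(x)\|\le C\nu^\alpha$ with probability at least $1-Cs^{-2}$.*

*Proof.* Let
$$D(u,v)=\frac1{4\nu^2}\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'f\big(x+\nu(\epsilon u+\epsilon'v)\big),$$
so that $|D|\le L$. Its noisy version is $D+\xi/\nu^2$ with $\xi\sim N(0,\sigma^2/4)$. Take $n=\lceil T/\sqrt S\rceil$, and note that $n\ge d^2\sqrt s\ge\tau^2$ for large $s$. Let $\hat H$ be the symmetric part of
$$\tilde H=\frac{d^2}n\sum_{i=1}^n\big(D(u_i,v_i)+\xi_i/\nu^2\big)u_iv_i^\top.$$
Applying (8) twice gives $\mathbb E\tilde H=\mathbb E\nabla^2f(x+\nu(U+U'))$. By Lemma C.3, this is within $C\nu^\alpha$ of $\nabla^2f(x)$.

For unit vectors $y,z$, the variables $X_i=d^2\langle y,u_i\rangle\langle z,v_i\rangle$ are centered. Both $X_i$ and $D(u_i,v_i)X_i$ have sub-exponential norm $O(d)$. With probability at least $1-Ce^{-\tau}$,
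$$\sum_i\xi_i^2\le Cn,\qquad\max_i\xi_i^2\le C(\tau+\log n)\le Cn/\tau.$$
Apply Bernstein's inequality to the centered sum of the $D(u_i,v_i)X_i$. Apply it also to $\sum_i\xi_iX_i$, conditionally on noise values satisfying these two bounds. A union bound over $y,z$ in a $1/4$-net, which is affordable because $\tau\ge d$, gives
$$\|\tilde H-\mathbb E\tilde H\|\le\frac{Cd}{\nu^2}\sqrt{\frac\tau n}\le\frac{CS^{-1/4}}{\nu^2}=C\nu$$
with probability at least $1-Ce^{-\tau}$; see Lemma C.2(b). Finally, $e^{-\tau}\le s^{-2}$ and $\nu\le\nu^\alpha$. ∎

**The algorithm for $\beta=2$.** Maintain a point $x$ and a deterministic radius $\rho=re^G$. Start from $x=0$ and $G=G_0=\frac14\log s$, so that $\rho=1$. Let $G_{\min}=C_3(d+\log\log s)$ for a large constant $C_3$.

While $G\ge G_{\min}$, apply Lemma B.2 with $\delta=\rho e^{-G/(2d)}$. Then $N\le3^de^{G/2}\le e^G\le s$ and $\delta^{-4}\le se^{-2G}$. The round costs at most $2se^{-G}\log s\le s/\log s$ queries. Since $C_2\delta\le\rho e^{-G/(4d)}$, we may replace $G$ by $G(1-1/(4d))$.

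There are $O(d\log(1+d^{-1}\log s))$ such rounds. There are also at most $\log s$ of them, because each decreases $G$ by at least one. Their total cost is thus at most $T$, and their total failure probability is at most $1/s$.

The resulting point satisfies $\|x-x^*\|_2\le3re^G$, with $G\le\min\{G_0,G_{\min}\}$. By (9), a further $O(\min\{\log s,\ d+\log\log s\})$ gradient steps give error $O(r)$. Both $\min\{\log s,d\}$ and $\log\log s$ are $O(d\log(1+d^{-1}\log s))$. This proves the upper bound for $\beta=2$.

**The algorithm for $\beta>2$.** Let $S_0$ be a large constant. If $d\ge2\log s$, then $s/d\le2S$. Otherwise $S\ge\sqrt s$. This has two consequences for large $s$.

- If $S<S_0$, then $s/d$ is bounded. The $O(\log s)$ gradient steps of (9) then prove the theorem.
- If $S\ge S_0$, then $\log S\ge c\log(2+s/d)$. We assume this case from now on.

A *Newton step* is the update $x^+=\Pi(x-\hat H^{-1}\hat g)$, where $\hat H$ is replaced by $LI$ if $\hat H\not\succeq(\mu/2)I$. Let $\mathcal G$ be the event that every probe below satisfies the high-probability bound of its lemma. There will be $O(\log s)$ probes, so $\mathbb P(\mathcal G^c)\le1/s$. On $\mathcal G$ no replacement occurs, provided $S_0$ is large.

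Suppose that $x$ and the point at which $\hat H$ was computed are both within $\rho\ge\nu$ of $x^*$. Write $\nabla f(x)=\bar H(x-x^*)$, where $\bar H$ is the average Hessian on the segment from $x^*$ to $x$. On $\mathcal G$, Lemmas B.3 and C.3 give $\|\hat H-\bar H\|\le C\rho^\alpha$. Also,
$$x-\hat H^{-1}\hat g-x^*=\hat H^{-1}(\hat H-\bar H)(x-x^*)-\hat H^{-1}(\hat g-\nabla f(x)).$$
Hence there is a constant $\bar\rho\le1/2$ such that, for $\nu\le\rho\le\bar\rho$,
$$\|x^+-x^*\|\le\frac12\rho^{\alpha/2}\|x-x^*\|+\frac2\mu\|\hat g-\nabla f(x)\|\le\max\{\rho^{1+\alpha/2},\nu\}.\tag{10}$$
The last inequality uses $s^{-1/8}\le\nu^{3/2}\le\mu\nu/4$. This, and $\nu\le\bar\rho$, hold for large $S_0$.

The algorithm has three phases.

1. *Initialization.* Suppose that $d\le c_2\log s$, for a small constant $c_2$. Apply Lemma B.2 with $x=0$, $\rho=1$ and $\delta=s^{-1/(8d)}$. Then $N\le s^{1/4}$ and the cost is at most $s$. On $\mathcal G$, the error is at most $s^{-1/(16d)}\le\bar\rho$. If instead $d>c_2\log s$, take a constant number of gradient steps with $\omega=1$. On $\mathcal G$, these bring the error below $\bar\rho$.

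2. *Fresh Hessians.* Take Newton steps, each with a new Hessian probe and a gradient probe with $\omega=\log s$. Stop when the deterministic bound given by (10) reaches $\nu$. The number of steps is $O(\log\log S)$, so they cost $O(T)$ queries. After a grid initialization, the number is also $O(\log(1+d))$, because $\nu\ge s^{-1/12}$. In both cases it is $O(\log(1+\min\{d,\log s\}))$.

3. *Frozen Hessian.* Compute one more Hessian estimate. Use it for $K=\lceil C\log s/\log S\rceil$ Newton steps, with $\omega=K-k+1$ at step $k$. Output the last iterate.

On $\mathcal G$, the iterates of the third phase stay within $\nu$ of $x^*$ by (10). Put $q'=\nu^{\alpha/2}/2\le1/2$, and choose the constant in $K$ so that $(q')^K\le r$. If $\Delta_k$ is the gradient error at step $k$, the first inequality in (10) gives
$$\|\hat x-x^*\|\le r+\frac2\mu\sum_{k=1}^K(q')^{K-k}\|\Delta_k\|\qquad\text{on }\mathcal G.$$
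By Lemma B.1, the right side has $L^2$ norm $O(r)$. The event $\mathcal G^c$ contributes at most $4/s\le4r^2$ to the risk. Adding up the rounds of the three phases completes the proof. ∎

## Appendix C. Technical Lemmas

The linear case of the first lemma appears in [ZWZ+26, Lemma 4.1].

**Lemma C.1.** *Let $\|v\|\le1$, $\|A\|\le1$ and $\Phi(x)=(\langle v,x\rangle+x^\top Ax)\chi(\|x\|^2)$. For $0<h\le1$ and any $z$, the function $h^\beta\Phi((x-z)/h)$ has Hessian of norm at most $C$. Its $\ell$th derivative is $(\beta-\ell)$-Hölder with constant at most $C$.*

*Proof.* On $\mathbb B$, all derivatives of $\|x\|^2$ and of $\langle v,x\rangle+x^\top Ax$ have operator norm at most $3$. By the chain and product rules, the derivatives of $\Phi$ of order at most $\ell+1$ are bounded independently of $d$. Thus $D^\ell\Phi$ is bounded and Lipschitz, and hence Hölder. Rescaling preserves the Hölder constant and multiplies the Hessian by $h^{\beta-2}\le1$. ∎

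The next lemma collects standard facts.

**Lemma C.2.**

(a) *(Marcinkiewicz–Zygmund inequality.) For i.i.d. centered vectors $X_i\in\mathbb R^d$ and $p\ge2$, we have $\|\sum_{i\le n}X_i\|_p\le C_p\sqrt n\,\|X_1\|_p$, with $C_p$ independent of $d$.*

(b) *([Ver18, Chapters 2–4].) If $u$ is uniform on the sphere and $y$ is a unit vector, then $\langle y,u\rangle$ has sub-Gaussian norm at most $C/\sqrt d$. The sub-exponential norm of a product is at most the product of the sub-Gaussian norms. For independent centered $X_i$ of sub-exponential norm at most $K$ and fixed numbers $a_i$, with probability at least $1-2e^{-t}$,*
$$\Big|\sum_ia_iX_i\Big|\le CK\Big(\sqrt{t\textstyle\sum_ia_i^2}+t\max_i|a_i|\Big).$$
*The sphere has a $1/4$-net $\mathcal N$ of size at most $9^d$, and $\|M\|\le2\max_{y,z\in\mathcal N}|y^\top Mz|$ for every matrix $M$.*

(c) *If $\dim W\le d/8$ and $u$ is uniform on the sphere, then $\mathbb P(\operatorname{dist}(u,W)<1/2)\le2e^{-cd}$ [Ver18, Lemma 5.3.2]. If $X$ is Gaussian in $\mathbb R^n$, with any mean and with covariance at least $vI$, then $\mathbb P(\|X\|\le\sqrt{vn}/4)\le2^{-n}$.*

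(d) *([DS01, Theorem II.11].) If $A$ is symmetric with density proportional to $\exp(-d\|A\|_F^2/4)$, then $\mathbb P(\|A\|>3)\le2e^{-d/4}$.*

The second statement in (c) follows by multiplying the density bound $(2\pi v)^{-n/2}$ by the volume of the ball, which is at most $(2\pi ev/16)^{n/2}$.

**Lemma C.3.** *If $\beta>2$ and $f\in\mathcal F_d$, then $\|\nabla^2f(x)-\nabla^2f(y)\|\le C\|x-y\|^\alpha$, where $\alpha=\min\{\beta-2,1\}$.*

*Proof.* For $\beta\le3$ this is Assumption 2.2. Let $\beta>3$ and let $u$ be a unit vector. On $[-1,1]$, the function $t\mapsto u^\top\nabla^2f(x+tu)u$ is bounded by $L$. It is also within $L_\beta$ of its Taylor polynomial of degree $\ell-2\ge1$. The coefficients of this polynomial are therefore bounded by a constant. In particular $|D^3f(x)[u,u,u]|\le C$, and polarization gives $\|D^3f(x)\|\le C$. ∎
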